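\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Al}{\mathfrak{A}}
\newcommand{\Bl}{\mathfrak{B}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\Gc}{\mathrm{G}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\GS}{\mathcal{G}}
\newcommand{\Taut}{\mathrm{Taut}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LukA}{\textnormal{\L}\forall}

\begin{document}

\title[A calculus for every axiomatizable first-order t-norm logic]
{A repetition-free hypersequent calculus for every recursively
axiomatizable first-order t-norm logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

{\small
\begin{quote}
\noindent{\bf Abstract.}
To every nonempty class $\K$ of left-continuous t-norms we assign a cut-free,
repetition-free hypersequent calculus. Its rules do not depend on $\K$, and
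its axioms are given by elementary properties of the algebras of truth values.
We prove that the calculus derives all first-order tautologies of $\K$ unless
they form a $\Pi^0_2$-hard set. So it is complete whenever any effective
calculus is. For a single t-norm, it derives all approximations to
tautologies unless the tautologies form a $\Pi^1_1$-hard set.
Hence, if the algebra of the t-norm (with rational thresholds) has a
decidable elementary theory, its logic is $\Sigma^0_1$-complete,
$\Pi^0_2$-complete, or $\Pi^1_1$-hard.
These results also hold for closed sets of truth values, with truth constants,
and, in the presence of the projection $\Delta$, with arbitrary further
connectives. As an application, we show that the standard tautologies of
$\Pi\mathrm{MTL}\forall$ and $\mathrm{WCMTL}\forall$ are $\Pi^1_1$-hard.
\end{quote}
}

\section{Introduction}

A left-continuous t-norm, or a class of such t-norms, determines a first-order
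fuzzy logic \cite{Hajek,Handbook}. We ask for which of these logics the valid
sentences can be found by bottom-up proof search in an analytic calculus.

The known answers concern particular families.
Cut-free hypersequent calculi exist for G\"odel logic \cite{BZ}, for the logic
of all left-continuous t-norms \cite{MO,BCM}, and for many extensions of the
latter \cite{BC}.
{\L}ukasiewicz logic $\LukA$ is not recursively enumerable (r.e.)
\cite{Scarpellini} and is in fact $\Pi^0_2$-complete \cite{Ragaz}, but a
cut-free calculus derives all approximations to its valid sentences
\cite{BM,Wei}.
Product logic is not arithmetical, and the minimum is the only continuous
t-norm with an r.e.\ logic \cite{Mon01,Mon05}.
The r.e.\ G\"odel logics over closed sets of truth values are determined in
\cite{BPZ}, and a non-hyperarithmetical one is given in \cite{ABF}.
These results rely on the structure of the algebras or of their axioms.
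No comparable structure theory is available for left-continuous t-norms
in general.

For $\LukA$ and rational Pavelka logic, Gerasimov \cite{Ger} introduced the
repetition-free calculus $\mathrm{G}^3\LukA$. Its rules detach a formula from
its context by means of a new real-valued \emph{semipropositional variable},
and its axioms are recognized by reasoning about real numbers.
Problems 3 and 4 of \cite{Ger} ask for a class of calculi of this kind and for
a method that produces them from the semantics of a first-order many-valued
logic.

We give such a method and show that it reaches every logic within its scope
that can be axiomatized at all. To a class $\K$ of algebras of truth values we
assign a calculus $\Gc(\K)$. It has no structural rules, has the subformula
property, and has semantically invertible rules.
Let $\Taut(\K)$ be the set of sentences valid in $\K$, and let $\K$ be
\emph{regular} in the sense defined below; every nonempty class of
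left-continuous t-norms is regular. We prove the following.

(a) Either $\Gc(\K)$ is complete or $\Taut(\K)$ is $\Pi^0_2$-hard.
If $\Taut(\K)$ is r.e., then a $\Gc(\K)$-proof can be computed from any valid
sentence, so an r.e.\ set of axioms suffices.

(b) For a single regular algebra, either the calculus proves that every valid
sentence has a value above every rational $r<1$, or the logic is
$\Pi^1_1$-hard.

(c) The logic of a regular algebra with a decidable elementary theory is
$\Sigma^0_1$-complete, $\Pi^0_2$-complete, or $\Pi^1_1$-hard. The three cases
correspond to completeness, merely approximate completeness, and the failure of
both. G\"odel, {\L}ukasiewicz, and product logic represent them.

(d) A class of weakly cancellative left-continuous t-norms has a
$\Pi^1_1$-hard logic unless all its members are isomorphic to the
{\L}ukasiewicz t-norm. This covers the standard semantics of the first-order
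versions of $\Pi\mathrm{MTL}$ and $\mathrm{WCMTL}$ \cite{MNH}, for which the
best earlier lower bound known to us is $\Sigma^0_1$-hardness \cite{MN}.

Several ideas come from earlier work.
Naming values by variables and leaving the constraints on them to a separate
procedure is used in \cite{Hahnle,Ger}.
Our finite approximations to a countermodel follow the approximations of
infinite quantifier prefixes in \cite{Svenonius,Keisler}, and describing all of
them by one sentence follows Lindstr\"om's proofs \cite{Lindstrom}.
Almost two-valued predicates are a standard tool for lower bounds in fuzzy
logic \cite{Ragaz,Hajek}.
A different general proof system for real-valued first-order logics is given in
\cite{BFN}; its sentences carry arbitrary sets of value assignments.

Section~\ref{Sec:Calc} introduces the calculus and proves it sound.
Section~\ref{Sec:Fair} shows that every fair search finds a proof if there is
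one, and characterizes provability semantically.
Section~\ref{Sec:Code} describes an unsuccessful search inside the logic.
Section~\ref{Sec:Main} proves (a)--(c), and Section~\ref{Sec:WC} proves (d).
We begin with the syntax and semantics.

Fix a computable list of connectives that includes $\&,\to,\wedge,\vee$, and
$\bar 0$. Nullary connectives are called \emph{truth constants}.
A \emph{real algebra} $\Al$ is a closed set $V\subseteq[0,1]$ containing $0$
and $1$, together with an operation on $V$ for each connective, such that:

(1) $\wedge$, $\vee$, and $\bar 0$ are interpreted by $\min$, $\max$, and $0$;

(2) $\&$ is interpreted by a commutative, associative, monotone operation $*$
with unit $1$;

(3) $x*y\leqslant z$ iff $x\leqslant(y\to z)$.

\noindent
By (3), $*$ distributes over suprema. For $V=[0,1]$, the operations $*$ that
arise are exactly the left-continuous t-norms.
We write $\neg x$ for $x\to0$, $x\leftrightarrow y$ for
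$(x\to y)\wedge(y\to x)$, and $x^m$ for the $m$-fold $*$-product, and similarly
for formulas. Note that
$(x\leftrightarrow y)*(y\leftrightarrow z)\leqslant(x\leftrightarrow z)$.

A nonempty class $\K$ of real algebras is \emph{regular} if it meets one of the
following two conditions.

(L) For each connective $c$ of arity $k\geqslant1$, there is an integer
$m_c\geqslant1$, computable from $c$, such that all members of $\K$ satisfy
$$\bigl((x_1\leftrightarrow y_1)\wedge\dots\wedge(x_k\leftrightarrow y_k)\bigr)^{m_c}
 \leqslant\bigl(c(x_1,\dots,x_k)\leftrightarrow c(y_1,\dots,y_k)\bigr).$$

($\Delta$) There is a unary connective $\Delta$ such that, in all members of
$\K$, $\Delta1=1$ and $\Delta x=0$ for $x<1$.

\noindent
The connectives $\&,\to,\wedge,\vee$ always satisfy (L) with $m_c=2$, and (L)
does not restrict truth constants. Condition ($\Delta$) does not restrict the
other additional connectives at all. We identify $\Al$ with the class $\{\Al\}$.

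We also view a real algebra as a classical structure in the \emph{language of
algebras}. This language has the order, the operations, and a unary predicate
``$x\leqslant r$'' for each rational $r\in[0,1)$.
The set of elementary sentences true in all members of $\K$ is $\Th(\K)$, and
a \emph{$\K$-algebra} is any model of $\Th(\K)$.
By Tarski's theorem, $\Th(\Al)$ is decidable if $V$ and the operations are
semialgebraic over $\mathbb{Q}$ and their definitions are given effectively.

Formulas are built with the connectives and $\forall,\exists$, without
equality, over a computable signature. The signature has infinitely many
predicate symbols of each arity and at least one constant, and it may have
other function symbols.
An \emph{interpretation} $M$ over a $\K$-algebra $\Bl$ is defined as in
classical logic, except that predicates take values in $\Bl$.
The value $|B|_M$ of a formula under a valuation is computed using the
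operations of $\Bl$, infima for $\forall$, and suprema for $\exists$.
We call $M$ \emph{$A$-safe} if all subformulas of $A$ have values under all
valuations. Over a real algebra, this always holds.
A sentence is \emph{valid} in a real algebra if its value is $1$ in every
interpretation over that algebra, and $\Taut(\K)$ consists of the sentences
valid in all members of $\K$. Hardness refers to many-one reductions.

\section{The repetition-free calculus $\Gc(\K)$ and its soundness}
\label{Sec:Calc}

Let $\K$ be a nonempty class of real algebras.
We use countably many \emph{semipropositional variables}
$\p,\p',\p_0,\p_1,\dots$, which range over truth values, and countably many new
individual constants, called \emph{parameters}.
The letter $A$ always denotes a sentence without parameters.

There are two kinds of \emph{sequents}.
A \emph{naming} sequent has the form $B\neq\p$, where $B$ is a sentence that
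may contain parameters.
A \emph{numerical} sequent is a quantifier-free formula of the language of
algebras in semipropositional variables.
If $B$ is a truth constant, then $B\neq\p$ also counts as numerical.

A \emph{hypersequent} is an expression $\Pi:S_1\,|\dots|\,S_n$, where the $S_i$
form a finite multiset of sequents. The \emph{prefix} $\Pi$ is a finite
sequence of quantifiers of the forms
$$\forall\p,\qquad(\forall\p'\approx\p),\qquad\forall a,$$
where $a$ is a parameter. The second form binds $\p'$ and requires $\p$ to be
bound earlier. Nothing is bound twice, and every semipropositional variable and
parameter in the sequents is bound.

\emph{Truth} of a hypersequent in an interpretation $M$ over $\Bl$ is defined
classically. The bar means ``or'', the sequent $B\neq\p$ means that $|B|_M$
differs from $\p$, the quantifier $\forall\p$ ranges over $\Bl$, and
$\forall a$ ranges over the domain. Finally, $(\forall\p'\approx\p)$ means:
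\emph{there is a neighbourhood of $\p$ in the order topology of $\Bl$ such
that, for all $\p'$ in it}.
Intervals form a base of this topology, so the last quantifier is expressible
in the language of algebras. In a real algebra, the order topology is the one
inherited from $[0,1]$.

The calculus $\Gc(\K)$ has the following rules, where $c$ is any connective of
arity $k\geqslant1$ and $\mathsf{Q}$ is $\forall$ or $\exists$:
\begin{gather*}
\frac{\Pi\,\forall\p_1\dots\forall\p_k:\ \GS\,|\,c(\p_1,\dots,\p_k)\neq\p\,|\,
      B_1\neq\p_1\,|\dots|\,B_k\neq\p_k}
     {\Pi:\ \GS\,|\,c(B_1,\dots,B_k)\neq\p}\ (c),\\[4pt]
\frac{\Pi\,\forall\p':\ \GS\,|\,\forall xB\neq\p\,|\,[B]^x_t\neq\p'\,|\,\p'<\p}
     {\Pi:\ \GS\,|\,\forall xB\neq\p}\ (\forall),\\[4pt]
\frac{\Pi\,\forall\p':\ \GS\,|\,\exists xB\neq\p\,|\,[B]^x_t\neq\p'\,|\,\p<\p'}
     {\Pi:\ \GS\,|\,\exists xB\neq\p}\ (\exists),\\[4pt]
\frac{\Pi\,(\forall\p'\approx\p)\,\forall a:\ \GS\,|\,\mathsf{Q}xB\neq\p\,|\,[B]^x_a\neq\p'}
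     {\Pi:\ \GS\,|\,\mathsf{Q}xB\neq\p}\ (\mathrm{wit}).
\end{gather*}
Here $[B]^x_t$ is the result of substituting $t$ for $x$, the term $t$ is closed
and its parameters are bound in $\Pi$, and $\p_1,\dots,\p_k,\p',a$ are new.
The sequent displayed in the conclusion is \emph{principal}.
Every rule has one premise, in which the context $\GS$ occurs once; so the
rules are repetition-free in the sense of \cite{Ger}.

Let $\HS$ be a hypersequent with prefix $\Pi$. Delete the quantifiers
$\forall a$ from $\Pi$ to obtain $\Pi^\circ$. Let $\HS^\circ$ be the disjunction
of

(i) all numerical sequents of $\HS$, and

(ii) all formulas $\p\neq\p'$ such that $\p,\p'$ are distinct variables and
$\HS$ contains $B\neq\p$ and $B\neq\p'$ for one sentence $B$ that is atomic or
begins with a quantifier.

\noindent
Then $\HS$ is an \emph{axiom} of $\Gc(\K)$ if $\Pi^\circ\HS^\circ\in\Th(\K)$.
This sentence speaks only about truth values; it mentions neither individuals
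nor predicates.

A \emph{goal} $\gamma$ is one of the sequents $\p_0=1$ and $\p_0>r$, where
$r\in[0,1)$ is rational. The \emph{root} for $A$ and $\gamma$ is the
hypersequent $\forall\p_0:A\neq\p_0\,|\,\gamma$.
Its provability in $\Gc(\K)$ is written $\vdash_\K A$ for the first goal and
$\vdash_\K A>r$ for the second.
Every sentence in a proof of the root is an instance of a subformula of $A$.

\begin{lemma}\label{Lem:Sound}
Let $M$ be an $A$-safe interpretation over a $\K$-algebra, and consider
hypersequents all of whose sentences are instances of subformulas of $A$.
Then every axiom is true in $M$, and the premise of a rule application is true
in $M$ iff its conclusion is.
\end{lemma}

\begin{proof}
1. Under any assignment to the variables and parameters, $\HS^\circ$ implies
that some sequent of $\HS$ is true. All three kinds of quantifiers preserve
implications, and the quantifiers $\forall a$ are vacuous on $\HS^\circ$.
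So axioms are true.

2. Fix an assignment to everything bound in $\Pi$.
If some sequent of the conclusion is true, then the part of the premise after
$\Pi$ is true. For the quantifier rules, this is because the premise contains
that sequent. For $(c)$, it is because the displayed sequents of the premise
can all be false only if the principal sequent is false.

Now suppose all sequents of the conclusion are false.
For $(c)$, the values $\p_l=|B_l|_M$ falsify all sequents of the premise.
For $(\forall)$ and $(\exists)$, the value $\p'=|[B]^x_t|_M$ does so.
For (wit), $\p$ is the infimum or supremum of the values of $[B]^x_a$ as $a$
ranges over the domain. Hence every neighbourhood of $\p$ contains such a
value $\p'$, and this $\p'$ and the corresponding $a$ falsify all sequents.
In each case the part of the premise after $\Pi$ is false.
\end{proof}

\begin{theorem}[soundness]\label{Th:Sound}
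If the root for $A$ and $\gamma$ is provable in $\Gc(\K)$, then $|A|_M$
satisfies $\gamma$ for every $A$-safe interpretation $M$ over a $\K$-algebra.
\end{theorem}

\begin{proof}
By Lemma~\ref{Lem:Sound}, the root is true in $M$. Take $\p_0=|A|_M$.
\end{proof}

\noindent\textbf{Remark 1.}
Here is an example. Let $A=\exists x(P(x)\to\forall yP(y))$.
Apply backward the rule $(\exists)$ with any term, then $(\to)$, then (wit) to
$\forall yP(y)$, then $(\exists)$ with the new parameter, and then $(\to)$.
The resulting hypersequent $\HS$ has the prefix
$\forall\p_0\dots\forall\p_3\,(\forall\p_4\approx\p_3)\,\forall a\,
\forall\p_5\forall\p_6\forall\p_7$, and among the disjuncts of $\HS^\circ$ are
$$\p_0=1,\quad\p_0<\p_5,\quad(\p_6\to\p_7)\neq\p_5,\quad\p_6\neq\p_4,\quad\p_7\neq\p_3.$$
For the {\L}ukasiewicz t-norm, $\HS$ is an axiom: if $\p_0<1$, then
$\p_0<(\p_4\to\p_3)$ for all $\p_4$ close enough to $\p_3$.

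\section{Fair proof search in $\Gc(\K)$}
\label{Sec:Fair}

A \emph{search} for $A$ and $\gamma$ is a sequence $\HS_0,\HS_1,\dots$ in which
$\HS_0$ is the root and each $\HS_{n+1}$ results from a backward rule
application to $\HS_n$. A search does not stop at axioms.
It is \emph{fair} if the following hold.

(i) Every sequent $c(B_1,\dots,B_k)\neq\p$ with $k\geqslant1$ that appears is
eventually principal.

(ii) For every sequent $\mathsf{Q}xB\neq\p$ that appears, (wit) is applied to it
infinitely often, and $(\mathsf{Q})$ is applied to it with every closed term over
the signature and the parameters bound during the search.

\noindent
Dovetailing gives a fair search that is computable uniformly in $A$.
Its sequence of rule applications depends neither on $\gamma$ nor on $\K$.

\begin{theorem}\label{Th:Fair}
For any fair search for $A$ and $\gamma$, the following are equivalent:

$(1)$ some $\HS_n$ is an axiom of $\Gc(\K)$;

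$(2)$ the root is provable in $\Gc(\K)$;

$(3)$ $|A|_M$ satisfies $\gamma$ for every $A$-safe interpretation $M$ over a
$\K$-algebra.
\end{theorem}

The proof needs some notation and two lemmas, which will be used again in
Section~\ref{Sec:Code}.

Fix a fair search, and list its variables as $\p_0,\p_1,\dots$ in the order in
which they are bound. Each $\p_i$ is introduced with exactly one naming sequent
$A_i\neq\p_i$, and we say that it \emph{names} $A_i$. Thus $A_0=A$.
We say that $\p_i$ is \emph{near} $\p_j$ if it is bound by
$(\forall\p_i\approx\p_j)$; the other variables are \emph{ordinary}.
If $A$ is quantifier-free, the search is finite. In that case we repeat its
last hypersequent forever and continue the list with ordinary variables that
occur nowhere.

A \emph{constraint} is the negation of a disjunct, other than the goal, of some
$\HS_n^\circ$. Each constraint can be written as
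$\varepsilon(\p_{i_1},\dots,\p_{i_m})=1$, where $\varepsilon$ is one of the
finitely many terms
\begin{equation}\label{Eq:Shapes}
z_0\leftrightarrow c(z_1,\dots,z_k)\ \ (c\text{ occurs in }A,\ k\geqslant0),\qquad
z_1\to z_2,\qquad z_1\leftrightarrow z_2 .
\end{equation}
Disjuncts are never lost during the search. Every step binds a new variable, and
every constraint created at a step contains a variable bound at that step.
Hence all constraints on $\p_0,\dots,\p_n$ already come from $\HS_n^\circ$.

In any $\K$-algebra, define sets $X^n_k$ of tuples $\bar v=(v_0,\dots,v_k)$, for
$k\leqslant n$, by downward recursion on $k$.
The set $X^n_n$ consists of the tuples that satisfy all constraints whose
variables are among $\p_0,\dots,\p_n$.
For $k<n$, put $Y=\{w:(\bar v,w)\in X^n_{k+1}\}$ and let
$$\bar v\in X^n_k\iff
\begin{cases}
Y\neq\varnothing,&\text{if $\p_{k+1}$ is ordinary,}\\
v_j\text{ lies in the closure of }Y,&\text{if $\p_{k+1}$ is near $\p_j$.}
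\end{cases}$$
Each $X^n_k$ is defined by a formula of the language of algebras, the same in
all $\K$-algebras.

\begin{lemma}\label{Lem:X}
$(1)$ $X^{n+1}_k\subseteq X^n_k\subseteq X^k_k$.

$(2)$ If $\HS_n$ is not an axiom of $\Gc(\K)$, then, in some $\Al\in\K$, the set
$X^n_0$ contains an element that violates $\gamma$.
\end{lemma}

\begin{proof}
(1) A tuple in $X^{n+1}_n$ extends to a tuple in $X^{n+1}_{n+1}$, so it lies in
$X^n_n$. The recursion step is monotone, which gives the first inclusion.
The second follows by iterating the first.

(2) The sentence $\Pi^\circ\HS_n^\circ$ fails in some $\Al\in\K$.
Its negation consists of the dual quantifiers followed by the conjunction of
the negated goal and a set of constraints. The dual of $\forall\p$ is
$\exists\p$, and the dual of $(\forall\p'\approx\p)$ says that every
neighbourhood of $\p$ contains a suitable $\p'$.
Delete the constraints that contain a variable beyond $\p_n$, and then the
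quantifiers of those variables, which have become vacuous.
The sentence remains true, and it now says that some element of $X^n_0$
violates $\gamma$.
\end{proof}

Let $\delta$ be an element of a $\K$-algebra. A sequence $v_0,v_1,\dots$ of
elements of that algebra is a \emph{$\delta$-solution} if the following hold.

(D1) $\varepsilon(v_{i_1},\dots,v_{i_m})\geqslant\delta$ for every constraint
$\varepsilon(\p_{i_1},\dots,\p_{i_m})=1$.

(D2) If $A_j$ begins with $\exists$ and $u$ is an upper bound of
$\{v_i:\p_i\text{ is near }\p_j\}$, then $\delta*v_j\leqslant u$.

(D3) If $A_j$ begins with $\forall$ and $u$ is a lower bound of
$\{v_i:\p_i\text{ is near }\p_j\}$, then $\delta*u\leqslant v_j$.

Under condition (L), put $\kappa(B)=1$ if $B$ is atomic or a truth constant, and
$$\kappa(c(B_1,\dots,B_k))=1+m_c\max_l\kappa(B_l),\qquad
  \kappa(\mathsf{Q}xB)=1+\kappa(B).$$

\begin{lemma}\label{Lem:Model}
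$(1)$ For every $1$-solution $(v_i)$ in a $\K$-algebra $\Bl$, there is an
$A$-safe interpretation $N$ over $\Bl$ with $|A|_N=v_0$.

$(2)$ Suppose $\K$ satisfies \textnormal{(L)}. For every $\delta$-solution
$(v_i)$ in $\Al\in\K$, there is an interpretation $N$ over $\Al$ with
$(|A|_N\leftrightarrow v_0)\geqslant\delta^{\kappa(A)}$.
\end{lemma}

\begin{proof}
The domain of $N$ consists of the closed terms over the signature and the
parameters of the search, and each term denotes itself.
An atomic sentence receives the value $v_i$ for the least $i$ such that $\p_i$
names it, and the value $0$ if there is no such $i$.
By fairness, every closed instance of a subformula of $A$ is named.

We prove (2) by showing that
$(|A_j|_N\leftrightarrow v_j)\geqslant\delta^{\kappa(A_j)}$, using induction on
the number of logical symbols in $A_j$.

1. For an atomic sentence or a truth constant, this follows from (D1).

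2. Let $A_j=c(B_1,\dots,B_k)$. There is a constraint
$\p_j=c(\p_{i_1},\dots,\p_{i_k})$ in which $\p_{i_l}$ names $B_l$.
Put $w=c(v_{i_1},\dots,v_{i_k})$. The induction hypothesis and (L) give
$(|A_j|_N\leftrightarrow w)\geqslant\delta^{\kappa(A_j)-1}$, and (D1) gives
$(w\leftrightarrow v_j)\geqslant\delta$. Multiply these inequalities.

3. Let $A_j=\exists xB$, and put $\beta=\delta^{\kappa(B)}$.
For each closed term $t$, some $\p_i$ names $[B]^x_t$ and is subject to the
constraint $\p_i\leqslant\p_j$. So
$\delta*\beta*|[B]^x_t|_N\leqslant\delta*v_i\leqslant v_j$.
Taking the supremum over $t$ gives $\delta*\beta*|A_j|_N\leqslant v_j$.
Conversely, each $\p_i$ near $\p_j$ names an instance of $B$, so
$\beta*v_i\leqslant|A_j|_N$. Thus $\beta\to|A_j|_N$ is an upper bound of these
$v_i$, and (D2) yields $\delta*\beta*v_j\leqslant|A_j|_N$.

4. Let $A_j=\forall xB$, with $\beta$ as before.
The constraints $\p_j\leqslant\p_i$ give
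$\delta*\beta*v_j\leqslant|[B]^x_t|_N$ for every $t$, and hence
$\delta*\beta*v_j\leqslant|A_j|_N$.
Conversely, $\beta*|A_j|_N$ is a lower bound of the $v_i$ with $\p_i$ near
$\p_j$, and (D3) yields $\delta*\beta*|A_j|_N\leqslant v_j$.

For (1), the same induction shows that $|A_j|_N$ exists and equals $v_j$.
In steps 1 and 2 the constraints are exact equations, so (L) is not needed.
In step 3, $v_j$ is an upper bound of the values of the instances of $B$ by
(D1), and it is the least one by (D2). Step 4 is dual.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:Fair}]
Clearly (1) implies (2), and (2) implies (3) by Theorem~\ref{Th:Sound}.
Suppose (1) fails. We construct an elementary chain of $\K$-algebras
$\Bl_0\preccurlyeq\Bl_1\preccurlyeq\cdots$ and elements $v_k\in\Bl_k$ such that
$(v_0,\dots,v_k)\in X^n_k$ for all $n\geqslant k$.

By Lemma~\ref{Lem:X} and the compactness theorem, there are such $\Bl_0$ and
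$v_0$, with $v_0$ violating $\gamma$.
Given $\Bl_k$ and $\bar v=(v_0,\dots,v_k)$, consider the conditions
$(\bar v,w)\in X^n_{k+1}$, $n>k$, on an element $w$.
If $\p_{k+1}$ is near $\p_j$, add the conditions $u<w$ for all $u<v_j$ in
$\Bl_k$, and $w<u$ for all $u>v_j$ in $\Bl_k$.
Any finitely many of these conditions are satisfiable in $\Bl_k$, by
Lemma~\ref{Lem:X}(1) and the definition of $X^n_k$.
So some $v_{k+1}$ in an elementary extension $\Bl_{k+1}$ satisfies them all.

Let $\Bl$ be the union of the chain. The sequence $(v_i)$ satisfies all
constraints. Suppose $A_j$ begins with a quantifier and $u<v_j$ in $\Bl$.
Then $u\in\Bl_k$ for some $k$. By fairness, some $\p_i$ with $i>k$ is near
$\p_j$, and then $u<v_i$. This proves (D2) for $\delta=1$, and (D3) is dual.
So $(v_i)$ is a $1$-solution, and (3) fails by Lemma~\ref{Lem:Model}(1).
\end{proof}

\section{Describing a search by a sentence}
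\label{Sec:Code}

In this section $\K$ is regular. We write down a sentence whose countermodels
contain trees of truth values that approximately satisfy the constraints of a
search. Elements of $X^n_0$ will give such trees of height $n$, whereas an
infinite branch will give an interpretation for $A$.

A \emph{classical sentence} is a sentence of classical logic without equality,
constants, or function symbols. For such a sentence $\chi$, let $\chi^+$ be the
$\wedge$-conjunction of the negation normal form of $\chi$ and the sentences
$\forall\bar x(P(\bar x)\vee\neg P(\bar x))$ for all predicate symbols $P$ of
$\chi$. For atomic formulas $\alpha_l$ and any formula $E$, we write
$\alpha_1,\dots,\alpha_m\rhd E$ for the universal closure of
$\neg\alpha_1\vee\dots\vee\neg\alpha_m\vee E$.
For an interpretation $M$ and a truth value $\delta$, let $M_\delta$ be the
classical structure on the same domain in which an atom is true iff its value
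in $M$ is at least $\delta$.

\begin{lemma}\label{Lem:Crisp}
Let $M$ be an interpretation over a real algebra, with
$|\chi^+|_M\geqslant\delta$ and $\delta^2>0$.
Let $\alpha,\alpha_1,\dots,\alpha_m$ be atoms in the language of $\chi$. Then:

$(1)$ if $\alpha$ is false in $M_\delta$ under a valuation, then
$|\neg\alpha|_M\geqslant\delta$, that is, $\delta*|\alpha|_M=0$, under it;

$(2)$ $\chi$ is true in $M_\delta$;

$(3)$ if $|\alpha_1,\dots,\alpha_m\rhd E|_M\geqslant\delta$, then
$|E|_M\geqslant\delta$ under every valuation that makes all $\alpha_l$ true in
$M_\delta$.
\end{lemma}

\begin{proof}
Assertion (1) follows from $|\alpha\vee\neg\alpha|_M\geqslant\delta$.

We claim that $\delta*|\psi|_M=0$ whenever a formula $\psi$ in negation normal
form, in the language of $\chi$, is false in $M_\delta$.
For an atom this is (1). If $\neg\alpha$ is false, then
$\delta*|\neg\alpha|_M\leqslant|\alpha|_M*\neg|\alpha|_M=0$.
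The claim passes through $\wedge$ and $\forall$ by monotonicity, and through
$\vee$ and $\exists$ because $*$ distributes over suprema.

Since $\delta^2>0$, a false $\psi$ therefore has a value below $\delta$.
Applied to $\chi$, this gives (2). Applied to the formulas $\neg\alpha_l$, it
gives (3).
\end{proof}

The next lemma is a standard fact.

\begin{lemma}\label{Lem:Horn}
From indices of r.e.\ relations $R_1,\dots,R_m$ on $\N$, one can compute a
classical sentence $\rho$, with predicate symbols $O,S,R_1,\dots,R_m$ among
others, such that:

$(1)$ $\rho$ has a model on $\N$ in which $O=\{0\}$, $S$ is the successor
relation, and the $R_l$ are the given relations;

$(2)$ every model of $\rho$ has elements $\hat0,\hat1,\dots$ such that
$O(\hat0)$ and $S(\hat n,\widehat{n+1})$ hold for all $n$, and
$R_l(\hat n_1,\dots,\hat n_k)$ holds whenever $(n_1,\dots,n_k)\in R_l$.
\end{lemma}

\begin{proof}
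Write $R_l=\{\bar n:\exists y\,f_l(\bar n,y)=0\}$ with $f_l$ primitive recursive.
Introduce a predicate symbol for the graph of each function used in the
definition of $f_l$, and write its defining equations as universal Horn clauses
over $O$ and $S$. Add the clause $F_l(\bar x,y,z)\wedge O(z)\to R_l(\bar x)$,
where $F_l$ is the symbol for $f_l$, and the sentences $\exists xO(x)$ and
$\forall x\exists yS(x,y)$. Then (1) is clear. In (2), the last two sentences
provide the elements $\hat n$, and the rest follows by induction on
computations.
\end{proof}

Take the computable fair search for $A$. For each term $\varepsilon$ in
\eqref{Eq:Shapes}, let $R_\varepsilon$ be the set of tuples $(i_1,\dots,i_m)$
such that $\varepsilon(\p_{i_1},\dots,\p_{i_m})=1$ is a constraint. Let
$R_\approx=\{(i,j):\p_{i+1}\text{ is near }\p_j\}$.
These relations are r.e.\ uniformly in $A$.

A \emph{control} consists of finitely many further r.e.\ relations, given by
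indices, and a classical sentence $\eta$ in the symbols for these relations,
$O$, $S$, and a new binary symbol $D$.
We read $D(b,n)$ as ``the tree with index $b$ has a level $n$''.
We also use new symbols $L(b,x,n)$ (``$x$ is a node of level $n$ in tree $b$''),
$C(x,y)$ (``$y$ is a child of $x$''), $x\preceq y$ (``$x$ is an ancestor of
$y$''), a unary predicate symbol $W$, and a nullary one $q$.

Let $\rho$ be given by Lemma~\ref{Lem:Horn} for all the r.e.\ relations above.
Let $\chi$ be the conjunction of $\rho$, $\eta$, and the universal closures of
\begin{align*}
&x\preceq x,\qquad x\preceq y\wedge C(y,z)\to x\preceq z,\tag{T1}\\
&O(n)\wedge D(b,n)\to\exists xL(b,x,n),\tag{T2}\\
&L(b,x,n)\wedge S(n,n')\wedge D(b,n')\to
  \exists yC(x,y)\wedge\forall y\bigl(C(x,y)\to L(b,y,n')\bigr).\tag{T3}
\end{align*}
The symbols $W$ and $q$ do not occur in $\chi$; they will carry the intermediate
truth values. Let $\Theta$ be the $\wedge$-conjunction of $\chi^+$ and the
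following sentences, with one sentence (W2) for each $\varepsilon$:
\begin{align*}
&O(n),\ L(b,x,n)\ \rhd\ W(x)\to q,\tag{W1}\\[2pt]
&R_\varepsilon(n_1,\dots,n_m),\ L(b,x_1,n_1),\dots,L(b,x_m,n_m),\
  x_1\preceq y,\dots,x_m\preceq y\tag{W2}\\
&\qquad\rhd\ \varepsilon\bigl(W(x_1),\dots,W(x_m)\bigr),\\[2pt]
&R_\approx(n,l),\ S(n,n'),\ D(b,n'),\ L(b,x,n),\ L(b,z,l),\ z\preceq x\tag{W3}\\
&\qquad\rhd\ \bigl(W(z)\to\exists y(C(x,y)\wedge W(y))\bigr)\wedge
  \bigl(\forall y(C(x,y)\to W(y))\to W(z)\bigr).
\end{align*}
Fix one of the conditions (L) and ($\Delta$) that $\K$ satisfies, and put
$$\Psi=\bigl(\Theta^{2\kappa(A)+1}\to q\bigr)\ \text{ under (L)},\qquad
  \Psi=(\Delta\Theta\to q)\ \text{ under ($\Delta$)}.$$
The sentence $\Psi$ is computable from $A$ and the control. It contains no
constants or function symbols of the signature.

\begin{lemma}\label{Lem:Build}
Let $\Al\in\K$, let $r\in[0,1)$ be real, and let $D\subseteq\N^2$ make $\eta$
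true in $\N$, the other symbols having their intended meaning.
Suppose each section $\{n:(b,n)\in D\}$ is either empty or of the form
$\{0,\dots,n_b\}$, where $X^{n_b}_0$ contains an element ${\leqslant}\,r$ in
$\Al$. Then $\Psi$ is not valid in $\Al$.
\end{lemma}

\begin{proof}
For each $b$ with a nonempty section, let tree $b$ consist of the pairs $(b,s)$,
where $s$ is a sequence of natural numbers of length at most $n_b$.
Identify all these nodes with distinct natural numbers.
Expand the model of Lemma~\ref{Lem:Horn}(1) by $D$ and by the level, child, and
ancestor relations of these trees, with $x\preceq x$ for every $x\in\N$.
This is a classical model of $\chi$. We regard it as $\{0,1\}$-valued, so that
$\chi^+$ has the value $1$.

Give $q$ the value $\max(V\cap[0,r])<1$, and let $W$ be $0$ outside the trees.
On tree $b$, we define $W$ level by level so that the values along the path to
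each node of level $k$ form a tuple in $X^{n_b}_k$.
The root receives an element ${\leqslant}\,r$ of $X^{n_b}_0$.
Suppose a node of level $k<n_b$ has the tuple $\bar v$, and let
$Y=\{w:(\bar v,w)\in X^{n_b}_{k+1}\}$.
If $\p_{k+1}$ is ordinary, give all children of the node one value from $Y$.
If $\p_{k+1}$ is near $\p_j$, give them a sequence of values from $Y$ that
converges to $v_j$.

Clearly (W1) has the value $1$. So does (W2), since the nodes $x_l$ lie on the
path to $y$ and $X^{n_b}_k\subseteq X^k_k$.
In (W3), the values at the children of $x$ converge to the value at $z$.
Their supremum is therefore at least that value and their infimum is at most
that value, so (W3) has the value $1$ too.
Hence $\Theta$ has the value $1$, and $\Psi$ has the value of $q$.
\end{proof}

\begin{lemma}\label{Lem:Extract}
Let $A$ be valid in $\Al\in\K$, let $M$ be an interpretation over $\Al$ with
$|\Psi|_M<1$, and put $\delta=|\Theta|_M$. Then $\chi$ is true in $M_\delta$.
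Moreover, if $\hat0,\hat1,\dots$ are as in
Lemma~\textnormal{\ref{Lem:Horn}(2)}, then no element $b$ satisfies
$D(b,\hat n)$ in $M_\delta$ for all $n$.
\end{lemma}

\begin{proof}
We omit the subscript $M$. The hypothesis $|\Psi|<1$ means that
\begin{equation}\label{Eq:Gap}
\delta^{2\kappa(A)+1}>|q|\ \text{ under (L)},\qquad
\delta=1>|q|\ \text{ under ($\Delta$)}.
\end{equation}
In both cases $\delta^2>0$, so Lemma~\ref{Lem:Crisp} applies and $\chi$ is true
in $M_\delta$. Suppose $D(b,\hat n)$ holds for all $n$.

1. We choose elements $x_0,x_1,\dots$ with $L(b,x_i,\hat\imath)$ and
$C(x_i,x_{i+1})$ in $M_\delta$, and put $v_i=|W(x_i)|$.
The element $x_0$ exists by (T2). By (T3), $x_i$ has children, and all of them
are of level $\widehat{i+1}$.
Let $s_i$ and $t_i$ be the supremum and the infimum of $|W(y)|$ over these
children $y$. If $\p_{i+1}$ is near $\p_j$, choose the child $x_{i+1}$ so that
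$$v_{i+1}>s_i-2^{-i}\ \text{ if $A_j$ begins with $\exists$},\qquad
  v_{i+1}<t_i+2^{-i}\ \text{ if $A_j$ begins with $\forall$}.$$
Otherwise choose any child. By (T1), $x_j\preceq x_i$ whenever $j\leqslant i$.

2. We show that $(v_i)$ is a $\delta^2$-solution.
Condition (D1) follows from (W2) and Lemma~\ref{Lem:Crisp}(3), taking for $y$ a
sufficiently late $x_i$.
Now let $A_j$ begin with a quantifier. The set
$I=\{i:\p_{i+1}\text{ is near }\p_j\}$ is infinite by fairness.
For $i\in I$, we can apply Lemma~\ref{Lem:Crisp}(3) to (W3) with $x=x_i$ and
$z=x_j$.

2.1. Suppose $A_j$ begins with $\exists$. For $i\in I$ we obtain
$$\delta*v_j\leqslant\sup_y\bigl(|C(x_i,y)|\wedge|W(y)|\bigr).$$
Multiply both sides by $\delta$. If $y$ is not a child of $x_i$, its term
becomes $0$ by Lemma~\ref{Lem:Crisp}(1). The other terms are at most $s_i$.
So $\delta^2*v_j\leqslant s_i<v_{i+1}+2^{-i}$.
Since $I$ is infinite, every upper bound of $\{v_{i+1}:i\in I\}$ is at least
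$\delta^2*v_j$. This is (D2).

2.2. Suppose $A_j$ begins with $\forall$. For $i\in I$ we obtain
$$\delta*\inf_y\bigl(|C(x_i,y)|\to|W(y)|\bigr)\leqslant v_j.$$
The term for a child $y$ is at least $|W(y)|\geqslant t_i$. Any other term is
at least $\delta$ by Lemma~\ref{Lem:Crisp}(1). So the infimum is at least
$\delta*t_i$, and $\delta^2*t_i\leqslant v_j$.
Let $u$ be a lower bound of $\{v_{i+1}:i\in I\}$. Then $u<t_i+2^{-i}$ for all
$i\in I$, so $u\leqslant\sup_{i\in I}t_i$. Hence
$\delta^2*u\leqslant\sup_{i\in I}(\delta^2*t_i)\leqslant v_j$. This is (D3).

3. By (W1), $\delta*v_0\leqslant|q|$.
Under (L), Lemma~\ref{Lem:Model}(2) and the validity of $A$ in $\Al$ give
$v_0\geqslant\delta^{2\kappa(A)}$.
Under ($\Delta$), we have $\delta=1$, and Lemma~\ref{Lem:Model}(1) gives
$v_0=1$. Either way this contradicts \eqref{Eq:Gap}.
\end{proof}

\noindent\textbf{Remark 2.}
Each node stores one value, and (W2) and (W3) compare nodes directly, however far
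apart they are on a branch. This is why the error $\delta$ does not accumulate
along the branch, and why one exponent in $\Psi$ serves trees of all heights.

\section{The completeness theorems for $\Gc(\K)$ and their consequences}
\label{Sec:Main}

We call $\Gc(\K)$ \emph{complete} if $\vdash_\K A$ for every $A\in\Taut(\K)$.
We call it \emph{approximately complete} if $\vdash_\K A>r$ for every
$A\in\Taut(\K)$ and every rational $r\in[0,1)$.
By Theorem~\ref{Th:Fair}, the first property implies the second.

\begin{theorem}\label{Th:Complete}
Let $\K$ be a regular class.

$(1)$ If $\Gc(\K)$ is not complete, then $\Taut(\K)$ is $\Pi^0_2$-hard.

$(2)$ If $\Taut(\K)$ is r.e., then there is an algorithm that, given
$A\in\Taut(\K)$, constructs a $\Gc(\K)$-proof of $A$. In particular, $\Gc(\K)$
is complete, and it remains so when restricted to a suitable r.e.\ set of its
axioms.
\end{theorem}

\begin{proof}
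Let $U_0,U_1,\dots$ be the standard numbering of the r.e.\ sets.
Let $\Psi(A,e)$ be the sentence $\Psi$ for $A$ and the control that consists of
the relation $R=U_e$ and the sentence
$\forall b\forall n\,(O(b)\wedge R(n)\to D(b,n))$.
Let $\HS_0,\HS_1,\dots$ be the computable fair search for $A$ and the goal
$\p_0=1$. We have two facts.

(i) If $A\in\Taut(\K)$ and $U_e=\N$, then $\Psi(A,e)\in\Taut(\K)$.
Indeed, for a countermodel $M$, the structure $M_\delta$ of
Lemma~\ref{Lem:Extract} would satisfy $D(\hat0,\hat n)$ for all $n$, contrary to
that lemma.

(ii) If $U_e=\{0,\dots,n\}$ and $\HS_n$ is not an axiom, then
$\Psi(A,e)\notin\Taut(\K)$.
Indeed, by Lemma~\ref{Lem:X}(2), $X^n_0$ contains an element $r<1$ in some
$\Al\in\K$, and Lemma~\ref{Lem:Build} applies with $D=\{0\}\times U_e$.

(1) Fix an unprovable $A\in\Taut(\K)$; then no $\HS_n$ is an axiom.
Choose a computable function $g$ such that
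$U_{g(e)}=\{n:U_e\text{ has at least }n\text{ elements}\}$.
By (i) and (ii), $\Psi(A,g(e))\in\Taut(\K)$ iff $U_e$ is infinite.
The set of such $e$ is $\Pi^0_2$-complete.

(2) Fix an enumeration of $\Taut(\K)$. By the recursion theorem with parameters,
we can compute from $A$ an index $e$ such that
$$U_e=\{n:\Psi(A,e)\text{ is not enumerated in fewer than $n$ steps}\}.$$
Let $A\in\Taut(\K)$. If $\Psi(A,e)$ were never enumerated, then $U_e$ would be
$\N$, contrary to (i). So we can wait until it is enumerated, after exactly $n$
steps, say. Then $U_e=\{0,\dots,n\}$, and $\HS_n$ is an axiom by (ii).
The algorithm returns the proof $\HS_n,\dots,\HS_0$.
The axioms that it returns on the r.e.\ set $\Taut(\K)$ form an r.e.\ set.
\end{proof}

\begin{theorem}\label{Th:Approx}
Let $\K$ be a regular class. Suppose there are $A\in\Taut(\K)$, $\Al\in\K$, and
a rational $r\in[0,1)$ such that $\nvdash_{\Al}A>r$.
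Then $\Taut(\K)$ is $\Pi^1_1$-hard.
In particular, for a regular algebra $\Al$, either $\Gc(\Al)$ is approximately
complete or $\Taut(\Al)$ is $\Pi^1_1$-hard.
\end{theorem}

\begin{proof}
By Lemma~\ref{Lem:X}(2), applied to the class $\{\Al\}$, every set $X^n_0$
contains an element ${\leqslant}\,r$ in $\Al$.

Identify finite sequences of natural numbers with natural numbers by a
computable bijection that sends the empty sequence to $0$.
Take a uniformly computable sequence of trees $T_e$ of finite sequences such
that $\{e:T_e\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete.
Let $\Psi_e$ be the sentence $\Psi$ for $A$ and the following control.
Its relations are $\mathit{Ext}=\{(b,n,b^\frown n):b,n\in\N\}$ and
$\mathit{Out}=\N\setminus T_e$. Its sentence $\eta$ is the conjunction of the
universal closures of
\begin{align*}
&O(b)\wedge O(z)\to D(b,z),\\
&\mathit{Out}(b)\wedge O(z)\to\neg D(b,z),\\
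&D(b,n)\wedge S(n,n')\wedge\mathit{Ext}(b,n,b')\wedge O(z)\to D(b,n')\vee D(b',z).
\end{align*}
We show that $\Psi_e\notin\Taut(\K)$ iff $T_e$ has an infinite branch.

1. Let $f$ be an infinite branch of $T_e$. Put
$D=\{(f{\restriction}k,\,n):k\in\N,\ n\leqslant f(k)\}$.
The first two clauses of $\eta$ clearly hold. So does the third: if
$b=f{\restriction}k$, then either $n<f(k)$ and $D(b,n+1)$ holds, or $n=f(k)$ and
$b^\frown n=f{\restriction}(k+1)$.
By Lemma~\ref{Lem:Build}, $\Psi_e$ is not valid in $\Al$.

2. Let $M$ be a countermodel to $\Psi_e$ over any member of $\K$.
Since $A$ is valid in that member, Lemma~\ref{Lem:Extract} applies.
Call $b\in\N$ \emph{active} if $D(\hat b,\hat0)$ holds in $M_\delta$.
The empty sequence is active by the first clause of $\eta$, and active sequences
lie in $T_e$ by the second.
If $b$ is active, Lemma~\ref{Lem:Extract} gives an $n$ such that
$D(\hat b,\hat n)$ holds and $D(\hat b,\widehat{n+1})$ fails.
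Then $b^\frown n$ is active by the third clause.
So $T_e$ has an infinite branch.
\end{proof}

\begin{theorem}[trichotomy]\label{Th:Tri}
Let $\Al$ be a regular real algebra such that $\Th(\Al)$ is decidable.
Then exactly one of the following holds:

\textnormal{(I)} $\Gc(\Al)$ is complete, and $\Taut(\Al)$ is
$\Sigma^0_1$-complete;

\textnormal{(II)} $\Gc(\Al)$ is approximately complete but not complete, and
$\Taut(\Al)$ is $\Pi^0_2$-complete;

\textnormal{(III)} $\Gc(\Al)$ is not approximately complete, and $\Taut(\Al)$ is
$\Pi^1_1$-hard.

\noindent
Under condition $(\Delta)$, case \textnormal{(II)} does not occur.
If $V$ and the graphs of the operations are uniformly hyperarithmetical, then
$\Taut(\Al)$ is $\Pi^1_1$-complete in case \textnormal{(III)}.
\end{theorem}

\begin{proof}
The three conditions on $\Gc(\Al)$ are exclusive and exhaustive.
The set of axioms is decidable, so provability is r.e.

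1. If the calculus is complete, then $\Taut(\Al)$ is r.e.\ by
Theorem~\ref{Th:Sound}. By Lemma~\ref{Lem:Crisp}(2), a classical sentence $\chi$
is unsatisfiable iff $\neg((\chi^+)^2)$ is valid in $\Al$.
So $\Taut(\Al)$ is $\Sigma^0_1$-hard.

2. If the calculus is approximately complete, then, by Theorem~\ref{Th:Sound},
$A$ is valid iff $\vdash_{\Al}A>r$ for all rational $r\in[0,1)$.
This is a $\Pi^0_2$ condition. If the calculus is also incomplete,
Theorem~\ref{Th:Complete}(1) gives $\Pi^0_2$-hardness.

3. In the remaining case, Theorem~\ref{Th:Approx} gives $\Pi^1_1$-hardness.

4. Assume ($\Delta$), and let $A$ be valid and unprovable.
By Theorem~\ref{Th:Fair}, $A$ has a value below $1$ in an $A$-safe
interpretation over a model of $\Th(\Al)$. There $\Delta A$ has the value $0$.
So $\Delta A$ is valid but $\nvdash_{\Al}\Delta A>0$, and we are in case (III).

5. A sentence that is not valid has a countable countermodel: take a countable
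subdomain that is closed under the functions and under a choice of sequences
approaching each required infimum and supremum.
So $A$ is not valid iff there exist a domain contained in $\N$, functions on it,
and a table of real values for the instances of subformulas of $A$ that obeys
the truth definition and gives $A$ a value below $1$.
Under the last hypothesis of the theorem, this is a $\Sigma^1_1$ condition.
\end{proof}

\noindent\textbf{Remark 3.}
Theorems~\ref{Th:Complete} and~\ref{Th:Approx} turn upper bounds on complexity
into completeness theorems, and they assume nothing about the decidability of
$\Th(\K)$. For instance, $\Gc(\K)$ is complete for the class of all
left-continuous t-norms by \cite{MO}, and for each r.e.\ G\"odel logic of
\cite{BPZ}. The logic $\LukA$ and rational Pavelka logic are $\Pi^0_2$-complete
\cite{Ragaz,Hajek}, so they fall under (II). Product logic is not arithmetical
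\cite{Mon01}, so it falls under (III).

\smallskip\noindent\textbf{Remark 4.}
Theorem~\ref{Th:Tri} does need some effectiveness hypothesis.
Take $V=\{0,1\}$ with truth constants whose values form the characteristic
sequence of a set $Y$. Then $Y$ reduces to $\Taut(\Al)$, and $\Taut(\Al)$ is
r.e.\ in $Y$. For a $\Sigma^0_3$-complete $Y$, the logic is arithmetical but not
$\Pi^0_2$.

\section{Weakly cancellative t-norms}
\label{Sec:WC}

In this section $V=[0,1]$, and the only connectives are
$\&,\to,\wedge,\vee,\bar0$.
A t-norm is \emph{weakly cancellative} if $x*z=y*z>0$ implies $x=y$, and
\emph{cancellative} if $x*z=y*z$ and $z>0$ imply $x=y$.
The left-continuous t-norms of these two kinds form the standard semantics of
$\mathrm{WCMTL}$ and $\Pi\mathrm{MTL}$, respectively \cite{MNH}.
Hor\v{c}\'{\i}k \cite{Horcik} showed that propositional $\Pi\mathrm{MTL}$ is
incomplete for consequence from infinite theories in this semantics.
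At the first-order level we obtain the following.

\begin{theorem}\label{Th:WC}
Let $\K$ be a class of weakly cancellative left-continuous t-norms, at least one
of which is not isomorphic to the {\L}ukasiewicz t-norm.
Then $\Taut(\K)$ is $\Pi^1_1$-hard.
In particular, the sets of standard tautologies of $\Pi\mathrm{MTL}\forall$ and
$\mathrm{WCMTL}\forall$ are $\Pi^1_1$-hard, so the Hilbert calculi of these
logics do not prove all their standard tautologies.
\end{theorem}

\begin{proof}
Let $\chi_0$ be the classical sentence saying that a relation $\prec$ is
nonempty, transitive, and dense. Put
$$\Theta_0=\chi_0^+\ \wedge\ \forall x(\neg P(x)\to q)\ \wedge\
 \bigl(x\prec y\ \rhd\ P(x)\to(P(y)\mathbin{\&}q)\bigr),$$
and let $A=(\Theta_0^2\to q)$. We check the hypotheses of
Theorem~\ref{Th:Approx}.

1. We show that $A\in\Taut(\K)$. Suppose $M$ is a countermodel, and put
$\delta=|\Theta_0|_M$ and $w=|q|_M$. Then $w<\delta^2\leqslant\delta$.
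By Lemma~\ref{Lem:Crisp}, $\chi_0$ is true in $M_\delta$.
So there are elements $d_i$, indexed by the dyadic rationals $i\in[0,1]$, with
$d_i\prec d_j$ for $i<j$. Their values $u_i=|P(d_i)|_M$ satisfy
$$\delta*u_i\leqslant w*u_j\quad(i<j),\qquad\delta*\neg u_i\leqslant w.$$
If $\delta*u_i=0$, then $\delta\leqslant\neg u_i$, whence $\delta^2\leqslant w$,
which is false. So $\delta*u_i>0$.

For a real $\xi\in(0,1]$, put $s_\xi=\sup_{i<\xi}u_i$.
Since $\delta*s_\xi>0$ and $w<\delta$, weak cancellativity gives
$w*s_\xi<\delta*s_\xi$.
If $\xi<\zeta$, choose a dyadic $j$ with $\xi\leqslant j<\zeta$. Then
$$\delta*s_\xi=\sup_{i<\xi}(\delta*u_i)\leqslant w*u_j\leqslant w*s_\zeta.$$
Thus the intervals $(w*s_\xi,\ \delta*s_\xi)$ are uncountably many pairwise
disjoint nonempty open intervals of reals, which is impossible.

2. Let $\Al\in\K$ not be isomorphic to the {\L}ukasiewicz t-norm.
We use two facts from \cite[Chapters 2 and 5]{KMP}: a left-continuous
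Archimedean t-norm is continuous; and a continuous t-norm in which every element
of $(0,1)$ is nilpotent is isomorphic to the {\L}ukasiewicz t-norm.
If every element of $(0,1)$ were nilpotent in $\Al$, then $\Al$ would be
Archimedean and both facts would apply.
So some $w\in(0,1)$ has $w^n>0$ for all $n$. Fix a rational $r\in[w,1)$.

3. Consider the following conditions on elements $z$ and $y_i$, $i\in\mathbb{Q}$:
$$z\leqslant r,\qquad\neg y_i\leqslant z,\qquad y_i\leqslant y_j*z\quad(i<j).$$
The conditions on finitely many indices $i_1<\dots<i_k$ are satisfied in $\Al$
by $z=w$ and $y_{i_l}=w^{k+1-l}$; here $\neg(w^n)<w$ because $w^{n+1}>0$.
By compactness, all the conditions are satisfied in some model $\Bl$ of
$\Th(\Al)$.
Take the interpretation over $\Bl$ with domain $\mathbb{Q}$ in which $\prec$ is
the usual two-valued order, $P(i)$ has the value $y_i$, and $q$ has the value $z$.
Every quantifier in $A$ is applied to a formula whose values lie in $\{0,1\}$,
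so the interpretation is $A$-safe. It gives $\Theta_0$ the value $1$ and $A$ the
value $z\leqslant r$. By Theorem~\ref{Th:Sound}, $\nvdash_{\Al}A>r$.

Now Theorem~\ref{Th:Approx} applies. For the last assertion, note that the
product t-norm is cancellative and that provability in the Hilbert calculi is
r.e.
\end{proof}

\section{Conclusion}

One set of repetition-free rules, with axioms taken from the elementary theory
of the truth values, is complete for every regular class whose first-order logic
is r.e.\ (Theorem~\ref{Th:Complete}). It is approximately complete for every
regular algebra whose logic is not $\Pi^1_1$-hard (Theorem~\ref{Th:Approx}).
In both cases every fair search reaches an axiom (Theorem~\ref{Th:Fair}), and
the axioms can be recognized whenever the elementary theory is decidable.
Of the properties established for $\mathrm{G}^3\LukA$ in \cite{Ger}, we have
treated soundness, semantic invertibility, and fair search; we have not studied
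height-preserving invertibility or mid-hypersequent forms.

The following questions are left open here.

1. Determine the exact complexity of the standard tautologies of
$\Pi\mathrm{MTL}\forall$ and $\mathrm{WCMTL}\forall$.
Theorem~\ref{Th:WC} gives only a lower bound.

2. Decide whether Theorems~\ref{Th:Complete} and~\ref{Th:Approx} hold for
classes of real algebras that are not regular, and for logics of uninorms.

3. For the class of all left-continuous t-norms, find an explicit elementary
theory that supplies enough axioms for $\Gc(\K)$, and compare the resulting
proof lengths with those in the calculus of \cite{BCM}.

\begin{thebibliography}{99}

\bibitem{ABF} J.~P. Aguilera, J. Byd\v{z}ovsk\'y, D. Fern\'andez-Duque,
A non-hyperarithmetical G\"odel logic, in: \emph{Logical Foundations of Computer
Science (LFCS 2022)}, Springer, 2022.

\bibitem{BCM} M. Baaz, A. Ciabattoni, F. Montagna, Analytic calculi for monoidal
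t-norm based logic, \emph{Fund. Inform.} 59 (2004), 315--332.

\bibitem{BM} M. Baaz, G. Metcalfe, Herbrand's theorem, skolemization and proof
systems for first-order {\L}ukasiewicz logic, \emph{J. Logic Comput.} 20 (2010),
35--54.

\bibitem{BPZ} M. Baaz, N. Preining, R. Zach, First-order G\"odel logics,
\emph{Ann. Pure Appl. Logic} 147 (2007), 23--47.

\bibitem{BZ} M. Baaz, R. Zach, Hypersequents and the proof theory of
intuitionistic fuzzy logic, in: \emph{Computer Science Logic (CSL 2000)},
Springer, 2000; arXiv:math/0005183.

\bibitem{BFN} G. Badia, R. Fagin, C. Noguera, New foundations of reasoning via
real-valued first-order logics, arXiv:2207.00086.

\bibitem{BC} P. Baldi, A. Ciabattoni, Uniform proofs of standard completeness for
extensions of first-order MTL, \emph{Theoret. Comput. Sci.} 603 (2015), 43--57.

\bibitem{Handbook} P. Cintula, P. H\'ajek, C. Noguera (eds.), \emph{Handbook of
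Mathematical Fuzzy Logic}, Vols. 1--2, College Publications, 2011.

\bibitem{Ger} A.~S. Gerasimov, A repetition-free hypersequent calculus for
first-order rational Pavelka logic, arXiv:1812.04861.

\bibitem{Hahnle} R. H\"ahnle, Many-valued logic and mixed integer programming,
\emph{Ann. Math. Artif. Intell.} 12 (1994), 231--263.

\bibitem{Hajek} P. H\'ajek, \emph{Metamathematics of Fuzzy Logic}, Kluwer, 1998.

\bibitem{Horcik} R. Hor\v{c}\'{\i}k, On the failure of standard completeness in
$\Pi$MTL for infinite theories, \emph{Fuzzy Sets and Systems} 158 (2007),
619--624.

\bibitem{Keisler} H.~J. Keisler, Finite approximations of infinitely long
formulas, in: \emph{The Theory of Models}, North-Holland, 1965, 158--169.

\bibitem{KMP} E.~P. Klement, R. Mesiar, E. Pap, \emph{Triangular Norms}, Kluwer,
2000.

\bibitem{Lindstrom} P. Lindstr\"om, On extensions of elementary logic,
\emph{Theoria} 35 (1969), 1--11.

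\bibitem{Mon01} F. Montagna, Three complexity problems in quantified fuzzy logic,
\emph{Studia Logica} 68 (2001), 143--152.

\bibitem{Mon05} F. Montagna, On the predicate logics of continuous t-norm
BL-algebras, \emph{Arch. Math. Logic} 44 (2005), 97--114.

\bibitem{MN} F. Montagna, C. Noguera, Arithmetical complexity of first-order
predicate fuzzy logics over distinguished semantics, \emph{J. Logic Comput.} 20
(2010), 399--424.

\bibitem{MNH} F. Montagna, C. Noguera, R. Hor\v{c}\'{\i}k, On weakly cancellative
fuzzy logics, \emph{J. Logic Comput.} 16 (2006), 423--450.

\bibitem{MO} F. Montagna, H. Ono, Kripke semantics, undecidability and standard
completeness for Esteva and Godo's logic MTL$\forall$, \emph{Studia Logica} 71
(2002), 227--245.

\bibitem{Ragaz} M. Ragaz, \emph{Arithmetische Klassifikation von Formelmengen der
unendlichwertigen Logik}, PhD thesis, ETH Z\"urich, 1981.

\bibitem{Scarpellini} B. Scarpellini, Die Nichtaxiomatisierbarkeit des
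unendlichwertigen Pr\"adikatenkalk\"uls von {\L}ukasiewicz, \emph{J. Symbolic
Logic} 27 (1962), 159--170.

\bibitem{Svenonius} L. Svenonius, On the denumerable models of theories with
extra predicates, in: \emph{The Theory of Models}, North-Holland, 1965, 376--389.

\bibitem{Wei} J. Wei, Approximate completeness of hypersequent calculus for
first-order {\L}ukasiewicz logic, arXiv:2412.04843.

\end{thebibliography}

\end{document}
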